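\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Frob}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\title{Cross-Entropy Scaling Laws under Feature Learning: Sharp Time Asymptotics and Exact Data Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
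\begin{document}
\maketitle

\begin{abstract}
We determine how the cross-entropy of a two-layer quadratic network, trained from a random initialisation, depends on training time, width and sample size. The inputs are Gaussian and the binary labels come from a low-temperature quadratic teacher with eigenvalues $j^{-\gamma}$. For population gradient flow and $\gamma\ne1$ we prove an asymptotic equivalent, with its constant, jointly in time, width, temperature and dimension. The time exponent is $\min\{1/2,\,1-1/(2\gamma)\}$. For one-pass stochastic gradient descent with deterministic labels and the best constant step size, we prove upper and lower bounds that agree up to logarithmic factors. The data exponent is $\min\{1/3,\,(2\gamma-1)/(2\gamma+1)\}$, and it is minimax optimal exactly when $\gamma\le1$. The spectral and the boundary-layer explanations of scaling laws thus describe two phases of one model, separated by summability of the spectrum. The main tool is an entropy inequality for the Cholesky pivots of the student matrix, which gives global convergence rates without spectral gaps or over-parametrisation.
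\end{abstract}

\section{Introduction}
Empirical scaling laws describe the cross-entropy of networks that learn their features by gradient methods \cite{kaplan,hoffmann}. In this paper we derive such laws for a model that retains the loss, the feature learning and the algorithm. We ask which exponents govern time and data, whether they originate in the target or in the loss, and whether gradient training uses its data optimally.

Let $X\sim\mathcal N(0,I_d)$ and put $f_S(X)=X^\top SX-\tr S$ for symmetric $S$. The teacher signal is $F=f_\Lambda$, in which $\Lambda=\diag(\lambda_1,\ldots,\lambda_d)$, $\lambda_j=j^{-\gamma}$ and $\gamma>1/2$. The label $Y\in\{0,1\}$ satisfies $\Prob(Y=1\mid X)=\sigma(\tau F)$, with $\sigma$ the logistic function, and $\tau=\infty$ means $Y=\one_{\{F>0\}}$. A student of width $p$ has weights $W\in\R^{d\times p}$ and cross-entropy
\begin{equation}
 L(S)=\E[\psi(f_S)-Yf_S],\qquad S=WW^\top,\qquad \psi(u)=\log(1+e^u).
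\end{equation}
The initial weights are independent $\mathcal N(0,1/(dp))$ variables. We study the gradient flow
\begin{equation}\label{eq:flow}
 \dot W=-\tfrac12\nabla L(S)\,W
\end{equation}
and stochastic gradient descent (SGD) with one fresh example $(X,Y)$ per step,
\begin{equation}\label{eq:sgd}
 W_{i+1}=(I+\eta G_i)W_i,\qquad G_i=g_i(XX^\top-I),\qquad g_i=Y-\sigma(f_{S_i}(X)).
\end{equation}
One step corresponds to time $2\eta$ of the flow.

The approximation problem for this model was solved by Shah \cite{shah}. For deterministic labels the best student of width $p$ has loss of order $p^{1/2-\gamma}$, so the exponent is half of that for squared loss. The same work shows that at finite $\tau$ every local minimum is global. It leaves open the convergence of training and the dependence on time and data.

Two explanations of the latter dependence have been developed. In the first, the exponent is inherited from the spectrum of the target. For quadratic networks under squared loss, Ben Arous, Erdogdu, Vural and Wu \cite{benarous} obtain the time exponent $2-1/\gamma$ for gradient flow and for SGD on the Stiefel manifold. They use the closed solution of a matrix Riccati equation (see also \cite{martin}), which is not available for cross-entropy. For $\gamma>1/2$ their flow theorem keeps the width bounded and has an additive $o(1)$ error as $d\to\infty$. Ren, Nichani, Wu and Lee \cite{ren} treat activations of higher information exponent, again under squared loss. Tsiolis, Wu, Thrampoulidis and Erdogdu \cite{tsiolis} prove cross-entropy laws for a linear classifier with power-law class frequencies.

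In the second explanation, the exponent comes from the slow growth of the logits. Liu, Liu, Pehlevan and Gore \cite{liu} derive the time exponent $1/3$ by assuming that the student is a multiple of the teacher, and \cite{liuatt} extends this calculation to several softmax layers. K\"uhn, Thelge and Rosenow \cite{kuhn} obtain the exponent $1/3$ for online training of a single layer in the thermodynamic limit, and identify the noise floor of SGD. Lee, Basil, Liu and Gore \cite{lee} argue from reduced equations and experiments that different optimisers share the data exponent $1/3$ after tuning. To our knowledge, the competition between the two mechanisms has not been resolved for any network that learns its features.

Our method has several antecedents. When all the matrices commute, a factorised flow is a mirror flow and relative entropy is a Lyapunov function \cite{gunasekar,woodworth}. Principal minors are a classical tool for eigenvalue flows \cite{helmke}. The normalised matrix that we track for SGD comes from analyses of Oja's algorithm \cite{allenzhu,huang}, and our minimax bound follows Yang and Barron \cite{yang}. The new observation is that the relative entropy of the Cholesky pivots satisfies the mirror-descent inequality although the student and teacher do not commute.

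\subsection{Summary of the contributions of this work}
Let $\rho_0>0$ be the density at zero of $F_\infty=\sum_{j\ge1}\lambda_j(X_j^2-1)$, let $v=\pi^2/3$, and put
\begin{equation}\label{eq:scales}
 s_m^2=2\sum_{m<j\le d}\lambda_j^2,\qquad \delta_m^2=s_m^2+\frac v{\tau^2},\qquad
 A_m=\sum_{j\le m}\lambda_j,\qquad t_m=\frac{\log(d/\sqrt m)}{2\rho_0\lambda_m}.
\end{equation}
Let $k$ be the largest $m\le p$ with $t_m\le t$. For $\gamma\ne1$, Theorem~\ref{thm:sharp} shows that the flow satisfies
\begin{equation}\label{eq:law}
 L(S(t))\sim\rho_0\sqrt v\,\delta_k\,\Psi\!\left(\frac{\rho_0\delta_k^2\,t}{A_k}\right),
 \qquad \Psi(x)=\frac{2-e^{-x}}{2\sqrt{1-e^{-x}}}.
\end{equation}
No relation among $t$, $p$ and $\tau$ is imposed. For deterministic labels it follows that
\begin{equation}\label{eq:timeorder}
 L(S(t))\asymp p^{1/2-\gamma}+
 \begin{cases}(t/\log d)^{-(1-1/(2\gamma))},&\gamma<1,\\ t^{-1/2},&\gamma>1.\end{cases}
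\end{equation}

For SGD with $d\le n\le d^{3/2}$ deterministically labelled examples, Theorem~\ref{thm:data} shows that the loss at the best constant step size $\eta\le1/d$ is, up to powers of $\log d$,
\begin{equation}\label{eq:datalaw}
 \mathcal E=p^{1/2-\gamma}+(d/n)^{\zeta},\qquad \zeta=\min\{1/3,\zeta_*\},\qquad \zeta_*=\frac{2\gamma-1}{2\gamma+1}.
\end{equation}
Proposition~\ref{prop:minimax} identifies $\zeta_*$ as the minimax exponent over all procedures. Both laws rest on oracle inequalities, Theorems~\ref{thm:entropy} and~\ref{thm:sgd}, which hold for arbitrary label distributions.

\subsection{Notation and conventions}
Write $\ell=\log d$. All limits are along sequences with $d\to\infty$ and $p/d\to0$, on which $p$ and $\tau$ eventually exceed each fixed power of $\ell$; the value $\tau=\infty$ is allowed. Constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $\gamma$ and on parameters declared fixed. Thus $s_m\asymp m^{1/2-\gamma}$ for $m=o(d)$. We write $a\lessapprox b$ for $a\le\ell^Cb$. An event is \emph{negligible} if its probability is smaller than every power of $1/d$. The leading $m\times m$ block of $S$ is $S_{[m]}$, and $\Lambda_m=\diag(\lambda_1,\ldots,\lambda_m,0,\ldots,0)$. Along the flow we abbreviate $L(S(t))$ to $L(t)$.

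\subsection{Organisation of the paper}
Section~\ref{sec:entropy} proves the entropy inequality and Section~\ref{sec:geometry} describes students of small loss. The flow is treated in Section~\ref{sec:flow}, SGD in Section~\ref{sec:sgd} and the data exponents in Section~\ref{sec:data}. Section~\ref{sec:discussion} records the limitations. Standard concentration estimates are collected in the appendix.

\section{An entropy inequality for factorised dynamics}\label{sec:entropy}
\subsection{Structure of the gradient}
In this section the law of $Y$ given $X$ is arbitrary. We have $L(S)=V(S)-\langle T,S\rangle$, in which $V(S)=\E\psi(f_S)$ is convex and orthogonally invariant and $T=\E[Y(XX^\top-I)]$. Choose coordinates with $T=\diag(\theta_1,\ldots,\theta_d)$ and $\theta_1\ge\cdots\ge\theta_d$. Put
\[
 K=\E[\sigma'(f_S)XX^\top],\qquad \Gamma=2W^\top KW,\qquad H(S)=\E[\psi(f_S)-f_S\sigma(f_S)].
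\]
Here $H$ is the mean entropy of the student's prediction. Let $h_1\ge\cdots\ge h_p\ge0$ be the eigenvalues of $\Gamma$. A \emph{comparator} of rank $k\le p$ is a matrix $B=\diag(b_1,\ldots,b_k,0,\ldots,0)$ with $b_1\ge\cdots\ge b_k>0$. By von Neumann's trace inequality, the infimum of $L$ over comparators equals its infimum over students of width $p$.

\begin{lemma}[Gradient identities]\label{lem:gradient}
We have $\nabla V(S)W=W\Gamma$ and $\langle\nabla L(S),S\rangle=L(S)-H(S)$. Every comparator satisfies
\begin{equation}\label{eq:fenchel}
 \sum_{j\le k}b_j(\theta_j-h_j)\ge H(S)-L(B).
\end{equation}
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\nabla V(S)=\E[\sigma(f_S)(XX^\top-I)]=2SK$, and hence the first identity. The second follows from $H=V-\langle\nabla V,S\rangle$. The symmetric matrices $\nabla V=W(2W^\top K)$ and $\Gamma=(2W^\top K)W$ have the same nonzero eigenvalues. There is therefore an orthogonal $O$ with $\langle\nabla V(S),OBO^\top\rangle=\sum b_jh_j$. Invariance and convexity give $V(B)=V(OBO^\top)\ge H(S)+\sum b_jh_j$, which is \eqref{eq:fenchel}.
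\end{proof}

\subsection{Pivot entropy and global convergence}
\begin{definition}[Pivot entropy]
Let $w_j\in\R^p$ be the rows of $W$ and let $\pi_j$ be the squared distance from $w_j$ to the span of $w_1,\ldots,w_{j-1}$, so that $\det S_{[m]}=\pi_1\cdots\pi_m$. With $a=\tr S=\Frob W^2$, set
\[
 \Phi_B(W)=a-\sum_{j\le k}b_j\bigl(1+\log(\pi_j/b_j)\bigr).
\]
\end{definition}
We have $\sum\pi_j\le a$. The inequality $x\ge b(1+\log(x/b))$ at $x=\pi_j$ and at $x=\pi_j/2$ then yields
\begin{equation}\label{eq:coercive}
 \Phi_B(W)\ge\max\{0,\ a/2-\tr B\}.
\end{equation}

\begin{theorem}[Oracle inequality for gradient flow]\label{thm:entropy}
Let $B$ be a comparator of rank $k$ and suppose that the first $k$ rows of $W(0)$ are independent. The flow exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:diff}
 \dot a=H(S)-L(S),\qquad \frac{\mathrm d}{\mathrm dt}\sum_{j\le k}b_j\log\pi_j\ge H(S)-L(B),\qquad S_{jj}(t)\le e^{\theta_jt}S_{jj}(0).
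\end{equation}
Consequently, for $0\le t'<t$,
\begin{equation}\label{eq:oracle}
 L(t)\le\frac1{t-t'}\int_{t'}^tL(s)\dd s\le L(B)+\frac{\Phi_B(W(t'))}{t-t'}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gradient} gives $\dot a=H-L\le\log2$, which excludes blow-up. It also gives
\begin{equation}\label{eq:rows}
 \dot w_j=\tfrac12(\theta_jI-\Gamma)w_j .
\end{equation}
Up to the factors $e^{\theta_jt/2}$, all rows are transported by one invertible contraction. This preserves their independence and proves the bound on $S_{jj}$. If $\Pi_m$ is the orthogonal projection onto the span of $w_1,\ldots,w_m$, then
\[
 \frac{\mathrm d}{\mathrm dt}\log\det S_{[m]}=\sum_{j\le m}\theta_j-\tr(\Pi_m\Gamma)\ge\sum_{j\le m}(\theta_j-h_j)
\]
by Ky Fan's inequality. Multiply by $b_m-b_{m+1}\ge0$, with $b_{k+1}=0$, sum over $m\le k$ and apply \eqref{eq:fenchel}. This completes \eqref{eq:diff}. It follows that $\dot\Phi_B\le L(B)-L(S)$. Since $\Phi_B\ge0$ and $L$ is nonincreasing along the flow, integration gives \eqref{eq:oracle}.
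\end{proof}

\subsection{Random initialisation}
Let $p_-=\lfloor p(1-1/\ell)\rfloor$ and let $q_j$ be the Gram--Schmidt unit vectors of the initial rows. Initially $dp\,S_{jj}$, $dp\,\pi_j$ and $dp\,(w_i\cdot q_j)^2$ with $i>j$ are chi-squared variables with $p$, $p-j+1$ and $1$ degrees of freedom. Hence, with probability tending to one,
\begin{equation}\label{eq:init}
 \frac1{2d}\le S_{jj}\le\frac2d\quad(j\le d),\qquad
 \pi_j\ge\frac1{2d\ell},\quad (w_i\cdot q_j)^2\le\frac{\ell^2}{dp}\quad(j\le p_-,\ i>j).
\end{equation}
The usual bounds on extreme singular values of Gaussian matrices also give $\op W^2\lesssim1/p$ and $S_{[m]}\succeq(c/d)I$ for $m\le p/2$. We work on the event that all these estimates hold at initialisation. For comparators of rank at most $p_-$ with $\tr B\le d^C$, it implies
\begin{equation}\label{eq:initPhi}
 \Phi_B(W(0))\lesssim1+\ell\tr B .
\end{equation}

\section{Geometry of students with small loss}\label{sec:geometry}
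\subsection{Approximation estimates and the moment spectrum}
We return to the power-law teacher. If $\Frob{\hat S-\Lambda}$ is small, the three leading eigenvalues of $\hat S$ are bounded below, and the characteristic function of $f_{\hat S}$ is at most $C(1+|u|)^{-3/2}$ in modulus. The density of $f_{\hat S}$ is then bounded, and it converges uniformly to the density of $F_\infty$ when $\Frob{\hat S-\Lambda}\to0$. This is the argument of \cite[Lemma~6.4]{shah}, which also shows that $\rho_0>0$. The functions $\psi(-|x|)$ and $\psi(x)-x\sigma(x)$ have integrals $v/2$ and $v$. Therefore, if $\Frob{\hat S-\Lambda}\to0$ and $u\to\infty$,
\begin{equation}\label{eq:layer}
 \E\psi(-u|f_{\hat S}|)\sim\frac{\rho_0v}{2u},\qquad H(u\hat S)\sim\frac{\rho_0v}u .
\end{equation}

We quote two further results of \cite{shah}. Lemma~5.5 there states that
\begin{equation}\label{eq:smallball}
 \Prob(|f_S|\le u)\ge c\min\{1,u/\Frob S\}\qquad(S\succeq0,\ u>0).
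\end{equation}
Let $L_m^*$ be the infimum of $L$ over $S\succeq0$ of rank at most $m<d$. Corollary~6.11 there states that $L^*_m$ exceeds the teacher entropy by $(1+o(1))\rho_0(\sqrt v\delta_m-v/\tau)$ as $m,\tau\to\infty$, and that $\sqrt v\Lambda_m/\delta_m$ does so too. The teacher entropy is $H(\tau\Lambda)\sim\rho_0v/\tau$, or zero if $\tau=\infty$. Thus
\begin{equation}\label{eq:approx}
 L_m^*\sim L(\sqrt v\Lambda_m/\delta_m)\sim\rho_0\sqrt v\,\delta_m .
\end{equation}
The loss of an example is at least $\psi(-|f_S|)$, so \eqref{eq:smallball} gives
\begin{equation}\label{eq:normlower}
 L(S)\gtrsim(1+\Frob S)^{-1}\qquad(S\succeq0).
\end{equation}

\begin{lemma}[Moment spectrum]\label{lem:moment}
The matrix $T$ is diagonal with nonincreasing entries $\theta_j\asymp\lambda_j$, and $\theta_j\sim2\rho_0\lambda_j$ as $j\to\infty$.
\end{lemma}
\begin{proof}
Reflections of single coordinates show that $T$ is diagonal. Write $Y=\one_{\{F+Z/\tau>0\}}$ with $Z$ an independent logistic variable. Weighting the law of $X_j^2$ by $X_j^2$ adds to it an independent chi-squared variable $\chi$ with two degrees of freedom. Hence $\theta_j=\Prob(-\lambda_j\chi<F+Z/\tau\le0)$. The densities of $F+Z/\tau$ are bounded and converge uniformly to that of $F_\infty$, and $\E\chi=2$. The assertions follow.
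\end{proof}

\subsection{Rigidity of the decision boundary}
For $S\succeq0$ we write from now on
\[
 r=S_{11},\qquad D=S-r\Lambda .
\]
\begin{lemma}[Boundary rigidity]\label{lem:rigid}
For every nonzero $S\succeq0$,
\begin{equation}\label{eq:rigid}
 \Prob\bigl(Ff_S<0,\ |f_S|\ge c\Frob D,\ |X_1|\ge\tfrac12\bigr)\ge c\,\Frob D/\Frob S .
\end{equation}
Consequently $\Frob D+\Frob D^2\lesssim L(S)\Frob S$. If $L(S)\to0$, then $r\to\infty$ and
\begin{equation}\label{eq:rigid2}
 \Frob D+\Frob D^2\lesssim rL(S).
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:rigid} we may take $\Frob S=1$, so that $\Frob D\lesssim1$, and $D\ne0$. Since $D_{11}=0$, we can write $F=X_1^2-1+F'$ and $f_D=P_1X_1+P_0$. Here $F',P_0,P_1$ are polynomials in $X_2,\ldots,X_d$, and $\E(P_0^2+P_1^2)=2\Frob D^2$. By \eqref{eq:smallball}, the event $|F'|\le1/2$ has probability bounded below. By the Carbery--Wright inequality \eqref{eq:cw} and Markov's inequality, this remains true after adding the conditions $P_0^2+P_1^2\ge c\Frob D^2$ and $|P_1|\le C$.

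Fix $X_2,\ldots,X_d$ in this event. As a function of $X_1$, the teacher changes sign at $\pm x_0$, with $x_0^2\in[1/2,3/2]$. At one of these points $|f_S|=|P_1|x_0+|P_0|\gtrsim\Frob D$. The derivative $2rX_1+P_1$ of $f_S$ is bounded on $[-2,2]$. Hence $f_S$ keeps its sign and half its modulus on an interval of length $c'\Frob D\le1/5$ centred at that point. On one half of the interval $F$ has the opposite sign, which proves \eqref{eq:rigid}.

On the event in \eqref{eq:rigid}, the label agrees with the sign of $F$ with conditional probability at least $1/2$. The loss is then $\psi(|f_S|)\gtrsim1+\Frob D$, which proves the second assertion. If $L(S)\to0$, then $\Frob D=o(\Frob S)$ and so $\Frob S\asymp r$. Finally $r\to\infty$ by \eqref{eq:normlower}.
\end{proof}

\subsection{Radial profile and unresolved directions}
\begin{lemma}[Radial profile]\label{lem:radial}
If $m,u\to\infty$ with $m<d$, then $L(u\Lambda_m)\sim\frac{\rho_0}2(v/u+u\delta_m^2)$. If $S\succeq0$ has rank at most $p$ and $L(S)\to0$, then
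\[
 H(S)\sim\frac{\rho_0v}r,\qquad L(S)\ge(1-o(1))\frac{\rho_0}2\Bigl(\frac vr+r\delta_p^2\Bigr).
\]
\end{lemma}
\begin{proof}
We have $L(S)=N(S)+\E\psi(-|f_S|)$, in which $N(S)=\E[(f_S)_+-Yf_S]$ is positively homogeneous. Let $\hat S$ be $\Lambda_m$ or $S/r$. In both cases $\Frob{\hat S-\Lambda}\to0$, in the second by \eqref{eq:rigid2}. Thus \eqref{eq:layer} gives the statement about $H$, and also
\[
 L(u\hat S)=uN(\hat S)+(1+o(1))\frac{\rho_0v}{2u}\qquad\text{for every sequence }u\to\infty .
\]
Take $u=\sqrt v/\delta_m$ and $u=\sqrt v/\delta_p$ respectively, and compare with \eqref{eq:approx}. This yields $N(\Lambda_m)\sim\rho_0\delta_m^2/2$ and $N(S/r)\ge(1-o(1))\rho_0\delta_p^2/2$. Substitution in the last display completes the proof.
\end{proof}

\begin{lemma}[Small diagonal tails]\label{lem:tail}
For $S\succeq0$ and $m<d$ we have $L(S)\ge L_m^*-\theta_{m+1}\sum_{j>m}S_{jj}$.
\end{lemma}
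\begin{proof}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$. Then $\langle T,S\rangle\le\sum\theta_j\mu_j$ and $\sum_{j>m}\mu_j\le\sum_{j>m}S_{jj}$. Invariance and the conditional Jensen inequality give $V(S)\ge V(\diag(\mu_1,\ldots,\mu_m,0,\ldots,0))$. The three inequalities imply the claim.
\end{proof}

\section{Sharp asymptotics for gradient flow}\label{sec:flow}
\subsection{Growth of the pivots}
To obtain the sharp constant we restart \eqref{eq:oracle} at a late time. This requires lower bounds on the pivots.

\begin{lemma}[Pivot lower bounds]\label{lem:pivot}
Fix $\kappa\in(0,1)$. For $j\le p_-$ and $t\ge0$ we have $1/\pi_j(t)\le d^C(1+t)$ and
\[
 \frac1{\pi_j(t)}\lessapprox d\,e^{-(1-\kappa)\theta_jt}\Bigl(1+\frac1p\int_0^tL(s)\dd s\Bigr)+\int_0^te^{-\theta_j(t-s)}L(s)\dd s .
\]
\end{lemma}
\begin{proof}
Let $\dot u=\frac12(\Gamma-\theta_jI)u$ with $u(0)=q_j/\sqrt{\pi_j(0)}$. By \eqref{eq:rows}, $w_i\cdot u$ is multiplied by $e^{(\theta_i-\theta_j)s/2}$ in time $s$. In particular $w_j\cdot u=1$ and $w_i\cdot u=0$ for $i<j$ at all times, so $1/\pi_j\le\|u\|^2$. By Lemma~\ref{lem:moment}, only $O(j)=O(p)$ indices have $\theta_i>\kappa\theta_j$. Hence \eqref{eq:init} gives $\|u(0)\|^2\le2d\ell$ and
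\[
 \|W(s)u(s)\|^2\le1+\frac{2\ell^3}p\sum_{i>j}e^{(\theta_i-\theta_j)s}\lessapprox1+\frac dp\,e^{-(1-\kappa)\theta_js}.
\]
Moreover $\frac{\mathrm d}{\mathrm ds}\|u\|^2\le2\op K\|Wu\|^2-\theta_j\|u\|^2$. The bound $\op K\le1/4$ gives the first assertion. For the second, $\sigma'(x)\le\psi(-|x|)$ implies $\E\sigma'(f_S)\le L$, and $L\ge L_p^*\ge d^{-C}$. Therefore $\op K\lessapprox L$ by \eqref{eq:poly}, and we integrate the differential inequality.
\end{proof}

\subsection{The joint law in time, width and temperature}
\begin{theorem}[Sharp learning curve]\label{thm:sharp}
Let $\gamma\ne1$, let $p/d\to0$, and let $t$, $p$ and $\tau$ exceed each fixed power of $\log d$. Let $k$ be the largest $m\le p$ with $t_m\le t$. Then the ratio of the two sides of \eqref{eq:law} converges to one in probability.
\end{theorem}
\begin{proof}[Proof for $\gamma<1$]
Write $\delta=\delta_k$. We have $k\asymp\min\{p,(t/\ell)^{1/\gamma}\}\to\infty$ and
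\[
 s_k\asymp\sqrt k\,\theta_k,\qquad A_k\asymp\sqrt k\,s_k,\qquad t_ks_k\asymp\ell\sqrt k .
\]
The argument of $\Psi$ is therefore at least $c\ell$, and we must prove that $L(t)\sim\rho_0\sqrt v\delta$.

Fix $\eps\in(0,1)$ and put $M=\lceil(1+\eps)k\rceil$. For $s\le t_{k+1}$, Lemma~\ref{lem:moment} gives $\theta_Ms\le(1-c)\log(d/\sqrt k)$, and at most $Ck\ell^{1/\gamma}$ indices have $\theta_js>1$. By \eqref{eq:diff} and \eqref{eq:init},
\begin{equation}\label{eq:unlearned}
 \sum_{j>M}S_{jj}(s)\lesssim1+\frac{k\ell^{1/\gamma}}d\Bigl(\frac d{\sqrt k}\Bigr)^{1-c}=o(\sqrt k).
\end{equation}
If $k<p$, then $t<t_{k+1}$ and Lemma~\ref{lem:tail} gives $L(t)\ge L_M^*-o(s_k)$. If $k=p$, then $L(t)\ge L_M^*$ by the rank constraint. Applying \eqref{eq:approx} and letting $\eps\to0$ proves the lower bound.

For the upper bound we may take $t=t_k$, since $L$ is nonincreasing. Put $m=\lfloor(1-\eps)k\rfloor$ and $B=\sqrt v\Lambda_m/\delta_m$. Then $L(B)\sim\rho_0\sqrt v\delta_m\asymp\delta$ and $\tr B\lesssim\sqrt k$. From \eqref{eq:oracle} and \eqref{eq:initPhi},
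\begin{equation}\label{eq:rough}
 \int_0^tL(s)\dd s\lesssim t\delta,\qquad L(s)\lesssim t\delta/s\quad(0<s\le t).
\end{equation}
Fix $\kappa\in(0,1)$ with $(1-\kappa)^2>(1-\eps)^\gamma$ and put $t'=(1-\kappa)t$. We show that $\Phi_B(W(t'))=o(t\delta)$. All quantities below are evaluated at $t'$.

Sum $r\lambda_j=S_{jj}-D_{jj}$ over $2k<j\le3k$. By \eqref{eq:unlearned} and the Cauchy--Schwarz inequality, $rs_k\lesssim1+\Frob D$. Since $L(t')\lesssim\delta\to0$, \eqref{eq:rigid2} now gives $\Frob D\lesssim\delta/s_k$. It follows that
\[
 a\le rA_{2k}+\sqrt{2k}\,\Frob D+o(\sqrt k)\lesssim\sqrt k\,\delta/s_k\asymp t\delta/\ell .
\]
Next let $j\le m$ and $\chi_j=e^{-(1-\kappa)\theta_jt'}$. In Lemma~\ref{lem:pivot}, split the last integral at $\kappa t'$. By \eqref{eq:rough} the two parts are $O(\chi_jt\delta)$ and $O(\delta/\theta_j)$. Since $t\delta\lessapprox p\delta/s_k$ and $b_j\asymp\theta_j/\delta$, we obtain
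\[
 b_j/\pi_j\lessapprox1+d\,\theta_j\chi_j/s_k .
\]
The choice of $\kappa$ ensures that $(1-\kappa)\theta_mt'\ge\log(d/\sqrt k)\ge1$. As $xe^{-x}$ decreases on $[1,\infty)$, we have $\theta_j\chi_j\le\theta_m\chi_m\le\theta_m\sqrt k/d\lesssim s_k/d$. Hence $b_j/\pi_j\le\ell^C$ and
\[
 \Phi_B(W(t'))\lesssim t\delta/\ell+\sqrt k\log\ell=o(t\delta).
\]
Now \eqref{eq:oracle} gives $L(t)\le(1+o(1))\rho_0\sqrt v\delta_m$, and we let $\eps\to0$.
\end{proof}

\begin{proof}[Proof for $\gamma>1$]
Write $\delta=\delta_p$ and $A=\sum_{j\ge1}\lambda_j$. If $k<p$, then $s_k^2t\lessapprox t^{1/\gamma-1}$. Thus $\delta_k^2t=\delta^2t+o(1)$ in all cases. The function $\sqrt x\,\Psi(x)$ extends to a positive continuous function on $[0,\infty)$, and $\Psi(\infty)=1$. We may therefore replace $(\delta_k,A_k)$ by $(\delta,A)$ in \eqref{eq:law}.

By passing to subsequences we may assume that $\delta^2t$ is bounded or tends to infinity. In the latter case the lower bound is \eqref{eq:approx}. The upper bound follows from the bounded case at time $x/\delta^2$, by monotonicity and then letting $x\to\infty$. We therefore assume that $\delta^2t\lesssim1$. In particular $t\le d^C$.

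The following estimates are uniform in $s\in[t^{1/3},2t]$. Put $m=p_-$, so that $\delta_m\sim\delta$ and $A_m\sim A$. Applying \eqref{eq:oracle}, \eqref{eq:initPhi} and Lemma~\ref{lem:radial} to $B=\sqrt s\,\Lambda_m$ gives $L(s)\lesssim\ell/\sqrt s$. Lemma~\ref{lem:rigid} then gives $r\to\infty$ and $\Frob D\lesssim r\ell/\sqrt s$. Define
\[
 \xi=\frac1{A_m}\sum_{j\le m}\lambda_j\log\frac{\pi_j}{\lambda_j}.
\]
We claim that
\begin{equation}\label{eq:threescales}
 e^\xi\sim r\sim a/A .
\end{equation}
Jensen's inequality gives $e^\xi\le a/A_m$. At most $Cs^{1/\gamma}$ indices have $\theta_js>1$, and the others contribute $O(1)$ to $a$ by \eqref{eq:diff}. Hence $a\le rA+Cs^{1/(2\gamma)}\Frob D+C=(1+o(1))rA$. It remains to bound $\xi$ from below. For $J=\lceil\ell^{2/(\gamma-1)}\rceil$ we have $\Frob D=o(r\lambda_J)$. Since $\pi_j=\min\{x^\top S_{[j]}x:x_j=1\}$, this gives $\pi_j\ge(1-o(1))r\lambda_j$ for $j\le J$. For $J<j\le m$, Lemma~\ref{lem:pivot} and $r\le a\le2+s$ give $\log(\pi_j/(r\lambda_j))\ge-C\ell$. As $\ell\sum_{j>J}\lambda_j\to0$, we obtain $\xi\ge\log r-o(1)$, which proves \eqref{eq:threescales}.

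Put $y_+=(a/A)^2$ and $y_-=e^{2\xi}$. At each time, apply \eqref{eq:diff} to the comparator $r\Lambda_m$, with $r$ frozen at its current value. This gives $rA_m\dot\xi\ge H(S)-L(r\Lambda_m)$, and we also have $\dot a=H(S)-L(S)$. By Lemma~\ref{lem:radial} and \eqref{eq:threescales},
\[
 \dot y_+\le\frac{\rho_0}A(v-\delta^2y_+)+o(1+\delta^2y_+),\qquad
 \dot y_-\ge\frac{\rho_0}A(v-\delta^2y_-)-o(1+\delta^2y_-).
\]
The corresponding equation without error terms has the solution
\[
 r_*(s)^2=\frac v{\delta^2}\bigl(1-e^{-\rho_0\delta^2s/A}\bigr).
\]
At time $t^{1/3}$ the three functions $y_+$, $y_-$ and $r_*^2$ are $O(t^{2/3})$. Gr\"onwall's inequality gives $y_+\le r_*^2+o(t)$ and $y_-\ge r_*^2-o(t)$. Thus $r\sim r_*\asymp\sqrt t$ uniformly on $[t/2,2t]$. For $s_1<s_2$ in this interval, $L=H-\dot a$ yields
\[
 \int_{s_1}^{s_2}L\dd s=\int_{s_1}^{s_2}\Bigl(\frac{\rho_0v}{r_*}-A\dot r_*\Bigr)\dd s+o(\sqrt t)
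 =\int_{s_1}^{s_2}\rho_0\sqrt v\,\delta\,\Psi\Bigl(\frac{\rho_0\delta^2s}A\Bigr)\dd s+o(\sqrt t).
\]
By monotonicity, $L(t)$ lies between the averages of $L$ over $[t,(1+\eps)t]$ and $[(1-\eps)t,t]$. Letting $\eps\to0$ after $d\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Since $\Psi(x)\asymp1+x^{-1/2}$, the theorem implies \eqref{eq:timeorder}. For $\gamma<1$ the time exponent is half of the squared-loss exponent of \cite{benarous}. For $\gamma>1$ this halving fails, and when $\delta_p^2t\to0$ we have
\[
 L(t)\sim\pi\sqrt{\frac{\rho_0\sum_{j\ge1}\lambda_j}{12\,t}} .
\]
The exponent also differs from the value $1/3$ of \cite{liu}. The reason is that the logits are quadratic in the weights, so that $\dot r$ has order $r^{-1}$ rather than $r^{-2}$.
\end{remark}

\section{Stochastic gradient descent}\label{sec:sgd}
We write $\E_i$ for expectation over the example used at step $i$, given the past. The index $i$ is omitted within a step and the next iterate carries a superscript $+$. Since $|g|$ is at most the loss of the example, $\E_i|g_i|\le L(S_i)$. We use the tail bound in \eqref{eq:poly} for polynomially many polynomials whose coefficients are determined by the past, and discard the negligible event on which one of these bounds fails.

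\subsection{A stochastic oracle inequality}
\begin{theorem}[Oracle inequality for SGD]\label{thm:sgd}
There is an absolute constant $C_0$ such that the following holds for every law of $Y$ given $X$. Let $n\le d^2$, let $B$ be a comparator of rank $k\le\min\{p/2,\sqrt d\}$ with $\tr B\le d$, and put
\[
 R=\eta nL(B)+\ell(1+\tr B).
\]
If $\eta dR\le\ell^{-C_0}$, then with probability tending to one
\[
 \eta\sum_{i<n}L(S_i)+\max_{i\le n}\Frob{W_i}^2\lesssim R .
\]
\end{theorem}
\begin{proof}
For each $m\le k$, let $E$ be the $d\times m$ matrix of the first $m$ coordinate vectors. We construct right inverses $U_i$ of $E^\top W_i$, starting from the pseudoinverse $U_0$. Any right inverse satisfies $\det S_{[m]}\ge1/\det(U^\top U)$, and equality holds at $i=0$. Put
\[
 Z=WU,\qquad M=G+\nabla V+\eta G\nabla V,\qquad J=E^\top MZ,\qquad \Delta=(I-ZE^\top)MZ .
\]
Lemma~\ref{lem:gradient} gives $W^+(I+\eta\Gamma)U=(I+\eta M)Z$. We may therefore take
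\begin{equation}\label{eq:update}
 U^+=(I+\eta\Gamma)U(I+\eta J)^{-1},\qquad Z^+=Z+\eta\Delta(I+\eta J)^{-1}.
\end{equation}
If $I+\eta J$ is singular we set $\Frob{Z^+}=\infty$. Initially $\Frob{Z_0}^2\le\op{W_0}^2\Frob{U_0}^2\le C_1d$ for an absolute $C_1$.

By \eqref{eq:initPhi} there is a deterministic $R_1\asymp R$ with $R_1\ge2\eta nL(B)+\Phi_B(W_0)+2\tr B$. Write $I_i=2\eta\sum_{i'<i}L(S_{i'})$. Let $\nu$ be the first $i$ at which $I_i+a_i/2>2R_1$, or $\Frob{Z_i}^2>2C_1d$ for some $m$, or $i=n$. Since $L(S)\lesssim1+a$, we have $\sum_{i<\nu}L(S_i)\le\bar N:=CR/\eta$. Put
\[
 \omega_i=|g_i|+\op{\E_iG_i}+d^{-1/2}.
\]
The matrices $T$, $\nabla V$ and $\E_iG_i=T-\nabla V$ have bounded operator norms, and \eqref{eq:poly} gives $\op{\E_iG_i}\lessapprox L(S_i)+d^{-2}$. By Lemma~\ref{lem:martingale} and $n\le d^2$,
\begin{equation}\label{eq:budget}
 \eta^2d\bar N\lesssim\ell^{-C_0},\qquad \eta^2d\sum_{i<\nu}\omega_i^2\lessapprox\eta^2d\bar N+\eta^2n\lesssim\ell^{-C_0}.
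\end{equation}
The powers of $\ell$ hidden in $\lessapprox$ do not depend on $C_0$, which we take large enough to absorb them.

\emph{One step.} Let $i<\nu$. Put $x=(I-ZE^\top)X$, $y=Z^\top(I+\eta\nabla V)X$ and $u=E^\top X$. Then $\|x\|,\|y\|\lessapprox\sqrt d$ and $\|u\|\lessapprox\sqrt m$. The quadratic form $y\cdot u$ has mean $m+\eta\tr(E^\top\nabla VZ)=O(\sqrt d)$ and variance $O(d)$, so $|y\cdot u|\lessapprox\sqrt d$. With $M_0=-\E_iG-g(I+\eta\nabla V)$, whose operator norm is $O(\omega)$, we have
\begin{align*}
 J&=guy^\top+J_0,&J_0&=T_{[m]}+E^\top M_0Z,\\
 \Delta&=gxy^\top+\Delta_0,&\Delta_0&=TZ-ZT_{[m]}+(I-ZE^\top)M_0Z .
\end{align*}
Here $\op{J_0}\lesssim\omega\sqrt d$ and $\Frob{\Delta_0}\lesssim\omega d$. The matrix $\Delta_0$ is affine in $g$ with coefficients determined by the past. Applying \eqref{eq:poly} to each coefficient gives $\|\Delta_0u\|\lessapprox\omega d$. Using $\Delta J=g(\Delta u)y^\top+\Delta J_0$, we conclude that
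\begin{equation}\label{eq:onestep}
 \Frob J\lessapprox\omega\sqrt{md},\qquad \Frob\Delta+\|\Delta u\|\lessapprox\omega d,\qquad \Frob{\Delta J}\lessapprox\omega^2d^{3/2}.
\end{equation}
In particular $\eta\Frob J\le1/2$.

\emph{Control of $Z$.} By \eqref{eq:update} and \eqref{eq:onestep},
\[
 \Frob{Z^+}^2\le\Frob Z^2+2\eta\langle\Theta,M\rangle+\ell^C\eta^2\omega^2d^2,\qquad \Theta=(I-EZ^\top)ZZ^\top .
\]
The nuclear norm of $\Theta$ is $O(d^{3/2})$. We decompose
\begin{equation}\label{eq:split}
 M=T+(G-\E_iG)(I+\eta\nabla V)+\eta(\E_iG)\nabla V .
\end{equation}
The first term contributes $\langle\Theta,T\rangle=\sum_{j\le m<j'}(\theta_{j'}-\theta_j)Z_{j'j}^2\le0$. The second contributes $gP-\E_i[gP]$ for a quadratic polynomial $P$ with $\|P\|_{L^2}\lesssim d^{3/2}$. The third contributes $O(\eta\omega d^{3/2})=O(\eta\omega^2d^2)$. Lemma~\ref{lem:martingale} and \eqref{eq:budget} give, for all $i\le\nu$ and $m\le k$,
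\begin{equation}\label{eq:Zbound}
 \Frob{Z_i}^2\le C_1d+\ell^C\Bigl(\eta d^{3/2}\sqrt{\bar N}+\eta^2d^2\sum_{i'<\nu}\omega_{i'}^2\Bigr)=(C_1+o(1))d .
\end{equation}

\emph{Control of the minors.} Eigenvalue interlacing for the compression of $(I+\eta\Gamma)^2$ to the range of $U$ gives
\[
 \log\det(U^{+\top}U^+)\le\log\det(U^\top U)+2\eta\sum_{j\le m}h_j-2\log\det(I+\eta J).
\]
Also $\log\det(I+\eta J)=\eta\langle EZ^\top,M\rangle+O(\eta^2\Frob J^2)$. In this inner product the three terms of \eqref{eq:split} contribute $\sum_{j\le m}\theta_j$, a martingale difference with $\|P\|_{L^2}\lesssim\sqrt d$, and $O(\eta\omega^2md)$. Summing as before, for $i\le\nu$,
\[
 \log\det(S_i)_{[m]}\ge\log\det(S_0)_{[m]}+2\eta\sum_{i'<i}\sum_{j\le m}\bigl(\theta_j-h_j(W_{i'})\bigr)-m .
\]

\emph{Conclusion.} We have $a^+=a+2\eta gf_S+\eta^2\Frob{GW}^2$. Here $\E_i[gf_S]=H-L$, $\|f_S\|_{L^2}\lesssim R$ and $\Frob{GW}^2\lessapprox g^2dR$. Hence $a_i=a_0+2\eta\sum_{i'<i}(H-L)(S_{i'})+o(R)$. Multiply the bound on the minors by $b_m-b_{m+1}$, sum over $m$, apply \eqref{eq:fenchel} and subtract from the last identity. This gives
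\[
 I_i+\Phi_B(W_i)\le2\eta nL(B)+\Phi_B(W_0)+\tr B+o(R)\qquad(i\le\nu).
\]
By \eqref{eq:coercive}, $I_i+a_i/2\le R_1+o(R)$. Together with \eqref{eq:Zbound}, this forces $\nu=n$ and proves the theorem.
\end{proof}

\subsection{The noise floor}
\begin{proposition}[Noise floor]\label{prop:floor}
Consider the power-law teacher with $\tau=\infty$. If $n\le d^2$ and $d^{-2}\le\eta\le d^{-1}$, then with probability tending to one $\min_{i\le n}L(S_i)\ge\ell^{-C}\eta d$.
\end{proposition}
\begin{proof}
Put $\hat S=S/r$, $\Omega=\hat S-\Lambda$ and $\varphi=\Frob\Omega$, with $\varphi=\infty$ if $r=0$. Let $\varphi_*=\eta d\,\ell^{-C_1}$ for a large constant $C_1$, on which the exponents hidden in $\lessapprox$ will not depend. Lemma~\ref{lem:rigid} gives $L\gtrsim\min\{1,\varphi\}$. It is therefore enough to show that $\varphi$ never falls below $\varphi_*$.

Initially $\varphi\ge1$, because $r\le2/d$ and $\Frob S\ge a/\sqrt p$. At every step
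\begin{equation}\label{eq:jump}
 \Frob{GS}\lessapprox|g|\sqrt d\,\Frob S,\qquad \Frob{GSG}\lessapprox g^2d\tr S\le g^2d^{3/2}\Frob S .
\end{equation}
Thus $\Frob{S^+-S}=o(\varphi_*)\Frob S$, and $\varphi^+\le2\varphi_*$ implies $\varphi\le3\varphi_*$. A fall below $\varphi_*$ would consequently require consecutive steps, all starting in the band $[\varphi_*,3\varphi_*]$, over which $\varphi^2$ decreases by at least $3\varphi_*^2$.

Consider a step from this band, and put $\Delta=G\hat S+\hat SG+\eta G\hat SG$. Then
\[
 \Omega^+=\frac{\Omega+\eta(\Delta-\Delta_{11}\Lambda)}{1+\eta\Delta_{11}} .
\]
We have $X^\top\hat SX\lessapprox\sqrt d$, $|X^\top\Omega X|\lessapprox\sqrt d\,\varphi$ and $|X^\top\Omega\hat SX|+\|\Omega X\|\lessapprox\varphi$. Since $\eta d\le1$, expansion gives $|\Delta_{11}|\lessapprox|g|$ and $|\langle\Omega,\Delta\rangle|\lessapprox|g|\varphi$. If $|X_1|\ge1/2$, then $\|\hat SX\|\ge1/4$, and outside a negligible event
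\[
 \Frob{XX^\top\hat S+\hat SXX^\top}\ge\|X\|\,\|\hat SX\|\gtrsim\sqrt d .
\]
Also $\tr\hat S\le\tr\Lambda+\sqrt d\,\varphi\lesssim\sqrt d\,\ell^{-C_1}$, so \eqref{eq:jump} gives $\eta\Frob{G\hat SG}=o(|g|\sqrt d)$. Therefore $\Frob{\Delta-\Delta_{11}\Lambda}\gtrsim|g|\sqrt d$ when $|X_1|\ge1/2$. Expanding $\Frob{\Omega^+}^2$ yields
\begin{equation}\label{eq:heating}
 (\varphi^+)^2-\varphi^2\ge\eta\varphi_*\xi,\qquad \xi=c\,\ell^{C_1}g^2\one_{\{|X_1|\ge1/2\}}-\ell^C|g| .
\end{equation}

We compare the means of the two terms of $\xi$. We have $|g|\le e^{-|f_S|}+\one_{\{|F|\le|f_\Omega|\}}$, and $F$ and $f_{\hat S}$ have bounded densities. Since $\varphi\ge d^{-2}$, negligible events can be ignored, and $\E_i|g|\lessapprox\varphi+(1+r)^{-1}$. On the other hand, \eqref{eq:rigid} gives $\E_i[g^2\one_{\{|X_1|\ge1/2\}}]\gtrsim\varphi$. Let $C'$ be a large absolute constant. If $r\varphi\ge\ell^{-C'}$, then $(1+r)^{-1}\lessapprox\varphi$. If $r\varphi<\ell^{-C'}$, then $|f_D|\le1$ outside a negligible event. The conditioning in Lemma~\ref{lem:rigid} gives $\Prob(r|F|\le1,\,|X_1|\ge1/2)\gtrsim(1+r)^{-1}$, and on this event $|g|\ge\sigma(-2)$ whenever $|f_D|\le1$. In both cases
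\[
 \E_i|g|\lessapprox\E_i[g^2\one_{\{|X_1|\ge1/2\}}].
\]

For $C_1$ large we thus have $\E_i\xi\ge\E_i|g|$, and $|\xi|\le\ell^{C_2}|g|$ for some $C_2$. With $\kappa=\ell^{-2C_2}$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\E_ie^{-\kappa\xi}\le1$. Set $\xi=0$ for steps starting outside the band. By Markov's inequality and a union bound, every sum of consecutive $\xi_i$ is at least $-\ell^2/\kappa$ outside a negligible event. By \eqref{eq:heating}, a crossing of the band requires such a sum to be at most $-3\varphi_*/\eta=-3d\ell^{-C_1}$. This is impossible for large $d$.
\end{proof}

\section{Data exponents}\label{sec:data}
In this section $\tau=\infty$ and $d\le n\le d^{3/2}$. We use the comparators $B_k=\Lambda_k/s_k$ with $k=o(d)$. They satisfy $\tr B_k=A_k/s_k$ and $L(B_k)\lesssim s_k$; the last bound follows from Lemma~\ref{lem:radial} and is trivial for bounded $k$.

\subsection{The minimax exponent}
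\begin{proposition}[Minimax rate]\label{prop:minimax}
Let the teacher be $\Lambda_O=O\Lambda O^\top$ with $O$ an unknown rotation. Some procedure using $n$ examples has expected cross-entropy $\lessapprox(d/n)^{\zeta_*}$ for every $O$. Conversely, let $O$ be uniform among the rotations fixing the first coordinate vector, and let any procedure output at most $n+1$ measurable probability predictors. With probability tending to one, all of them have cross-entropy at least $\ell^{-C}(d/n)^{\zeta_*}$.
\end{proposition}
\begin{proof}
Put $k=\lceil(n/d)^{2/(2\gamma+1)}\rceil$, so that $kd/n\asymp s_k\asymp(d/n)^{\zeta_*}$ and $k\lesssim\sqrt d$. Round the $d\times k$ factors of the matrices $OB_kO^\top$ to a grid of mesh $d^{-C}$. As $L$ is Lipschitz in $S$, we obtain $e^{O(kd\ell)}$ students, of which one has loss $O(s_k)$ for each teacher. Let $Q$ be the uniform mixture of their conditional laws for the $n$ labels. For every $O$,
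\[
 \E[-\log Q(\text{labels}\mid\text{inputs})]\lesssim kd\ell+ns_k\lesssim kd\ell .
\]
By the chain rule and convexity, the mean of the $n$ successive predictive probabilities of $Q$ has expected loss $O(\ell s_k)$. This proves the first assertion. The same estimate bounds the conditional entropy of the labels, so the mutual information between $O$ and the sample is $O(kd\ell)$.

Put $m=\lceil k\ell^2\rceil$. A predictor of cross-entropy $\eps$ has classification error at most $\eps/\log2$. By \eqref{eq:rigid} with $r=1$, two teachers in the support of the prior disagree with probability $\gtrsim\Frob{\Lambda_O-\Lambda_{O'}}$. If one predictor has loss at most $c_1s_m$ for both, then $\Frob{\Lambda_O-\Lambda_{O'}}\lesssim c_1s_m$. Let $\Pi$ project onto the leading $m$ eigenvectors of $\Lambda_O$ and $\Pi'$ onto the leading $2m$ eigenvectors of $\Lambda_{O'}$. Expansion in the two eigenbases gives
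\[
 \Frob{\Lambda_O-\Lambda_{O'}}^2\ge(\lambda_m-\lambda_{2m})^2\bigl(m-\Frob{\Pi'\Pi}^2\bigr).
\]
For small $c_1$ this forces $\Frob{\Pi'\Pi}^2\ge m/2$. For fixed $O'$, the function $\Frob{\Pi'\Pi}$ is $1$-Lipschitz in $O$ and has second moment at most $1+2m^2/(d-1)=o(m)$. By concentration on $SO(d-1)$ \cite[Theorem~5.17]{meckes}, it reaches $\sqrt{m/2}$ with probability at most $e^{-cmd}$.

A list independent of $O$ thus contains a predictor of loss at most $c_1s_m$ with probability at most $(n+1)e^{-cmd}$. By the data-processing inequality for relative entropy, a list computed from the sample does so with probability at most
\[
 \frac{Ckd\ell+\log2}{cmd-\log(n+1)}\to0 .
\]
Finally $s_m\asymp\ell^{1-2\gamma}s_k$.
\end{proof}

\subsection{The joint law in width and sample size}
\begin{theorem}[Width and data exponents of SGD]\label{thm:data}
Let $\gamma>1/2$, $\tau=\infty$ and $d\le n\le d^{3/2}$. Let $p=o(d)$ exceed each fixed power of $\log d$, and define $\mathcal E$ by \eqref{eq:datalaw}. Each of the following holds with probability tending to one.
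\begin{enumerate}
\item For a suitable $\eta\le1/d$ depending only on $\gamma,d,p,n$, we have $n^{-1}\sum_{i<n}L(S_i)\le\ell^C\mathcal E$.
\item For any deterministic choice of $\eta\in(0,1/d]$, we have $\min_{i\le n}L(S_i)\ge\ell^{-C}\mathcal E$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first assertion, apply Theorem~\ref{thm:sgd} to $B_k$ with $\eta=\ell A_k/(ns_k^2)$. Then $R\asymp\ell A_k/s_k$, and the average loss is $O(R/(\eta n))=O(s_k)$ provided that the hypotheses hold. For $\gamma<1$ we have $A_k^2s_k^{-3}\asymp k^{\gamma+1/2}\asymp s_k^{-1/\zeta_*}$, and for $\gamma\ge1$ we have $A_k\lesssim\ell$. In both cases
\[
 \eta dR\asymp\frac dn\,\frac{\ell^2A_k^2}{s_k^3}\lessapprox\frac dn\,s_k^{-1/\zeta}.
\]
The step-size condition therefore holds if $s_k\ge\ell^{C_1}(d/n)^\zeta$ with $C_1$ large. Take the largest $k\le p/2$ with this property. Then $s_k\lessapprox\mathcal E$. Since $\zeta\le\zeta_*$ and $n\le d^{3/2}$, we also have $k\le\sqrt d$ and $\tr B_k\le d$. If there is no such $k\ge1$, then $1\lessapprox\mathcal E$, and $\eta=d^{-4}$ keeps the weights and the loss bounded.

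For the second assertion, \eqref{eq:approx} gives $L(S_i)\gtrsim s_p$ for every $i$. It remains to obtain the term $(d/n)^\zeta$. The initialisation and the update are rotation equivariant, so the law of the sequence $L(S_i)$ is the same for all teachers $\Lambda_O$. Proposition~\ref{prop:minimax}, applied to the list of iterates, settles the case $\gamma\le1$.

Let $\gamma>1$ and $\eps=(d/n)^{1/3}\ge d^{-1/6}$. We may assume that $s_p\le\eps$. If $\eta d\ge\eps\ell^{-C_0-2}$, the claim follows from Proposition~\ref{prop:floor}. Otherwise $\eta n\le\eps^{-2}$. Choose $k\le\min\{p/2,\sqrt d\}$ with $s_k\asymp\eps$. For $B_k$ we then have $R\lesssim\ell/\eps$ and $\eta dR\le\ell^{-C_0}$. Theorem~\ref{thm:sgd} gives $\Frob{S_i}\le a_i\lesssim\ell/\eps$ for all $i\le n$, and \eqref{eq:normlower} gives $L(S_i)\gtrsim\eps/\ell$.
\end{proof}

\begin{remark}[Compute-optimal allocation]
A step costs $O(dp)$ operations, so at fixed $d$ the compute is proportional to $\mathcal C=np/d$. Within the range of the theorem, balancing the two terms of $\mathcal E$ gives the loss $\mathcal C^{-(2\gamma-1)/(2\gamma+3)}$ for $\gamma\le1$ and $\mathcal C^{-(2\gamma-1)/(6\gamma-1)}$ for $\gamma\ge1$, up to logarithmic factors.
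\end{remark}

\section{Discussion and concluding remarks}\label{sec:discussion}
The time law and the data law change at the same point. If the teacher spectrum is not summable, training is limited by the discovery of new directions. The exponents then depend on the spectrum, and unmodified SGD attains the minimax exponent. If the spectrum is summable, training is limited by the growth of the logits. The time exponent is then $1/2$ for every $\gamma>1$. Balancing $(\eta n)^{-1/2}$ against the noise floor $\eta d$ gives the data exponent $1/3$, which is smaller than the minimax exponent. In this phase the one-third law of \cite{liu,kuhn,lee} survives factorisation as a law in the sample size, though not as a law in time.

The proofs use Gaussian inputs, quadratic activation and a positive-semidefinite teacher. The sharp constant is established for population gradient flow and excludes $\gamma=1$. Formula \eqref{eq:law} concerns the total cross-entropy, so at finite $\tau$ it determines the regret only when the regret is not small relative to the teacher entropy. The SGD law includes $\gamma=1$ but holds up to logarithmic factors, for $n\le d^{3/2}$, and its upper bound concerns the average over iterates. Its lower bound for $\gamma>1$ applies to constant step sizes and the stated initialisation. We do not know whether a step-size schedule can attain the minimax exponent in that phase.

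\appendix
\section{Polynomial and martingale estimates}
Let $P$ be a nonzero polynomial of degree at most four in $X$. Gaussian hypercontractivity \cite[Chapter~5]{janson} gives $\|P\|_{L^q}\le q^2\|P\|_{L^2}$ for $q\ge2$. Take $q=\ell^2$ and apply the Markov and Cauchy--Schwarz inequalities. For every random variable $0\le w\le1$,
\begin{equation}\label{eq:poly}
 \Prob(|P|>\ell^5\|P\|_{L^2})\le e^{-\ell^2},\qquad \E[w|P|]\le\|P\|_{L^2}\bigl(\ell^5\E w+e^{-\ell^2/2}\bigr).
\end{equation}
In particular $\|QX\|\lessapprox\Frob Q$ outside a negligible event for each fixed matrix $Q$. The Carbery--Wright inequality \cite{carbery} states that
\begin{equation}\label{eq:cw}
 \Prob(|P|\le\eps\|P\|_{L^2})\le C\eps^{1/4}\qquad(\eps>0).
\end{equation}

\begin{lemma}[Loss-weighted martingales]\label{lem:martingale}
Let $\nu\le d^2$ be a stopping time for \eqref{eq:sgd} with $\sum_{i<\nu}L(S_i)\le\bar N$ for a deterministic $\bar N\ge1$. Let $P_i$ be quadratic polynomials in the input of step $i$, with coefficients determined by the past and $\E_iP_i^2\le1$ for $i<\nu$. Outside a negligible event,
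\[
 \sum_{i<\nu}|g_i|\lessapprox\bar N,\qquad \max_{j\le\nu}\Bigl|\sum_{i<j}\bigl(g_iP_i-\E_i[g_iP_i]\bigr)\Bigr|\lessapprox\sqrt{\bar N}.
\]
\end{lemma}
\begin{proof}
Replace $P_i$ by $P_i\one_{\{|P_i|\le\ell^5\}}$. By \eqref{eq:poly}, this changes no value outside a negligible event and changes each conditional mean by at most $e^{-\ell^2/2}$. Since $\E_ig_i^2\le\E_i|g_i|\le L(S_i)$, the stopped martingale has increments at most $2\ell^5$ and total conditional variance at most $\ell^{10}\bar N$. Freedman's inequality \cite{freedman} bounds the probability that its modulus ever exceeds $\ell^7\sqrt{\bar N}$ by $2e^{-c\ell^2}$. The same argument applied to $|g_i|-\E_i|g_i|$ gives the first assertion.
\end{proof}

\end{document}
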